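# Stochastic Gradients and Local Minima: The Critical Step Size $n^{-2/(m+3)}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stochastic gradient algorithms in $\mathbb R^m$, $m\ge2$, with steps $cn^{-\alpha}$ and a nonconstant real analytic objective. The noise is a martingale difference with bounded conditional moments, constant scalar covariance and vanishing third moments. We prove that if $0<\alpha\le 2/(m+3)$, the limit set of almost every bounded path is a whole connected component of the critical set and consists of local minimizers. Nothing is assumed about the Hessian. The exponent is sharp. For each $\alpha\in(2/(m+3),1]$ there is a polynomial whose only critical point is not a local minimizer, and to which the algorithm, suitably started, converges with probability close to one.

## 1 Introduction

A stochastic gradient algorithm is a recursion in $\mathbb R^m$ of the form

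$$x_{n+1}-x_n=\gamma_{n+1}\big(-\nabla V(x_n)+U_{n+1}\big)\tag{1}$$

where $\gamma_n$ is a step size and $U_n$ a centered noise. Its purpose is to minimize $V$, at least locally.

The ODE method gives less than this. By Theorem 5.7 and Corollary 6.7 of Benaïm (1999), the limit set $L$ of a bounded path is a connected set of critical points. The critical points which are not local minimizers are called *traps*, and one would like the noise to eliminate them.

This is known when the Hessian has a negative eigenvalue; see Pemantle (1990), Brandière and Duflo (1996), Benaïm (1999, Section 9; 2016) and Raimond and Tarrès (2023). Results on convergence to minimizers therefore usually assume that every trap is of this kind, which is the *strict saddle* hypothesis (Ge et al., 1995 being sometimes miscited for it, the correct reference is Ge et al., 2015; see also Mertikopoulos et al., 2020). The hypothesis fails for $x_1x_2x_3$ at the origin.

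Degenerate traps can capture the algorithm. In dimension one this happens at sufficiently flat inflection points when $\gamma_n=n^{-\alpha}$ with $\alpha>1/2$ (Pemantle, 1991; Karatapanis, 2021). At the other extreme, simulated annealing finds global minima with a noise level that decreases logarithmically (Holley, Kusuoka and Stroock, 1989; Gelfand and Mitter, 1991).

We determine which powers $n^{-\alpha}$ eliminate all the traps of all analytic functions. Let $\{x_n\}$ and $\{U_n\}$ be adapted to a filtration $\{\mathcal F_n\}$. The recursion may start at any step.

**H1** $\gamma_n=cn^{-\alpha}$ with $c>0$ and $0<\alpha\le1$. There are a positive definite matrix $Q$ and constants $C_k$ such that
$$E(U_{n+1}|\mathcal F_n)=0,\qquad E(U_{n+1}U_{n+1}^T|\mathcal F_n)=Q,\qquad E(|U_{n+1}|^k|\mathcal F_n)\le C_k\quad(k\ge1).$$

**H2** $Q$ is a multiple of the identity, and the conditional moments of order three of $U_{n+1}$ vanish.

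Standard Gaussian vectors, vectors of independent signs and uniform points on a sphere satisfy these conditions on the noise.

**Theorem 1.1** *Let $m\ge2$ and let $V:\mathbb R^m\to\mathbb R$ be real analytic and nonconstant. Assume **H1**, **H2** and*
$$\alpha\le\frac2{m+3}.$$
*Then, almost surely on the event $\{\sup_n|x_n|<\infty\}$,*

**(i)** *every point of $L$ is a local minimizer of $V$;*

**(ii)** *$L$ is a whole connected component of the critical set of $V$.*

Such a component is an attractor of the gradient flow. Thus only the minimal attractors remain among the internally chain transitive sets allowed by the ODE method.

**Theorem 1.2** *Let $m\ge2$, assume **H1**, and set $d=\operatorname{tr}Q/\lambda_{\min}(Q)$. Suppose $\alpha>2/(d+3)$. Then there are a polynomial $V$ and nonempty open sets $O_N$ such that*

**(i)** *the origin is the only critical point of $V$, and it is not a local minimizer;*

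**(ii)** *if the algorithm starts at step $N$ in $O_N$, the probability that $x_n\to0$ tends to one as $N\to\infty$.*

For Gaussian noise, convergence to the trap then has positive probability from every initial condition.

For scalar $Q$ we have $d=m$, so **the exponent $2/(m+3)$ is exact**. In particular the step $n^{-1/2}$ fails in every dimension $m\ge2$, although $\sum\gamma_n^2=\infty$. For every other $Q$ we have $d>m$, so isotropy cannot be dropped from Theorem 1.1.

Here is a heuristic for the exponent. On the time scale $\sum\gamma_n$, the algorithm resembles a Langevin diffusion at temperature $h\approx\gamma_n$. A trap has no energy barrier, but it may consist of a wide flat region with a narrow exit. Since the Hessian is bounded, the exit has width at least of order $\sqrt h$ in each of the $m-1$ transverse directions. Finding it takes a time at most of order $h^{-1}h^{-(m-1)/2}$. One therefore expects escape when $\sum\gamma_n^{(m+3)/2}=\infty$.

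This geometry has appeared in the theory of complex vector fields. Maire (1980) proved hypoellipticity for certain systems attached to an analytic function without local extrema, and Journé and Trépreau (2006) showed that these systems may lose derivatives. Up to sign, our main example belongs to their family of polynomials, and Lemma 3.3 is close in spirit to the estimates in that subject. Its proof is a path argument of the type used by Holley, Kusuoka and Stroock (1989). Zhang, Liang and Charikar (2017) used isoperimetry to bound hitting times for Langevin algorithms whose step is small compared with the temperature.

The main difficulty here is that in (1) the step is of the same order as the temperature. The process is not reversible, and need not be Markov. Its discrepancy with the diffusion is too large to be summed over the escape time. We use resolution of singularities to cover a neighborhood of the critical set by finitely many pieces which equilibrate quickly, and deduce that the discrepancy does not accumulate.

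### 1.1 Outline of Contents

Section 2 constructs the traps of Theorem 1.2.

Section 3 is deterministic. It establishes three inequalities for the weight $e^{-V/h}$ near a critical set.

Section 4 shows that a smoothed version of the law of $x_n$ nearly solves a Fokker-Planck equation.

Section 5 combines these results to prove Theorem 1.1.

We write $a\lesssim b$ for $a\le Cb$, where $C$ does not depend on $n$, on the small parameter $h$, or on test functions. We write $a\asymp b$ if $a\lesssim b\lesssim a$. The symbol $O(h^\infty)$ means $O(h^j)$ for every $j$.

## 2 Some Degenerate Traps

This section proves Theorem 1.2. Choose orthonormal coordinates $x=(x',y)\in\mathbb R^{m-1}\times\mathbb R$ such that the $y$-axis is an eigendirection of $Q$ for $\lambda=\lambda_{\min}(Q)$.

### 2.1 A Well with a Narrow Exit

Suppose $2/(d+3)<\alpha\le1/2$. For integers $k\ge3$ and $l\ge1$ set
$$V_0=|x'|^{2k+2}+|x'|^2y^{2k},\qquad V=V_0-y^{2l}.$$
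At a critical point of $V$ the equation in $x'$ forces $x'=0$, and then $y=0$. Since $V(0,y)=-y^{2l}$, assertion (i) holds.

Put
$$s=\frac{(k-1)(d-1)}2,\qquad e=2+\frac{s-1}{k+1}-\frac{2s}{l}.$$
Taking first $k$ and then $l$ large makes $e$ as close to $(d+3)/2$ as we wish. We may thus assume $s>3$ and $\alpha e>1$. Define
$$Z=y^2-(k-1)|x'|^2,\qquad u=(Z_+)^s+|x'|^{2s}.$$
The function $u$ is $C^3$, homogeneous of degree $2s$, and positive away from the origin.

**Lemma 2.1** *Let $R_n=\gamma_n^{1/l}$. There are $c_1,C>0$ such that, for $n$ large and $|x_n|\le R_n$,*
$$E(u(x_{n+1})|\mathcal F_n)-u(x_n)\le-c_1\gamma_n^2|x_n|^{2s-2}+C\gamma_n^{2+(s-1)/(k+1)}.$$

**Proof** We have
$$\nabla Z\cdot\nabla V_0=4|x'|^2\big(y^{2k}-(k^2-1)|x'|^{2k}\big).$$
This is nonnegative on $\{Z>0\}$, because $(k-1)^k\ge k^2-1$. Also $x'\cdot\nabla_{x'}V_0>0$ for $x'\ne0$. Hence $\nabla u\cdot\nabla V_0$ is nonnegative, and positive off the $y$-axis. On that axis,
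$$\operatorname{tr}(QD^2u)=s\lambda|y|^{2s-2}\big(2-2(k-1)(d-1)+4(s-1)\big)=-2s\lambda|y|^{2s-2}.$$
Consider separately a thin cone around the axis and its complement. By homogeneity there are $c_2,C_2>0$ such that
$$-\nabla u\cdot\nabla V_0+\frac\gamma2\operatorname{tr}(QD^2u)\le-c_2\gamma|x|^{2s-2}\quad\text{whenever }|x|^{2k+2}\ge C_2\gamma.\tag{2}$$

Let $x=x_n$ and $\gamma=\gamma_{n+1}$. By Taylor's formula, the expected increment of $u$ is $\gamma$ times the left side of (2), up to an error
$$O\big(\gamma|x|^{2s-2+2l}+\gamma^2|x|^{2s-2}|\nabla V(x)|^2+\gamma^3(|x|+\gamma)^{2s-3}\big).$$
Here $|x|^{2l}\lesssim\gamma^2$ and $\nabla V(x)=o(1)$. If $|x|^{2k+2}\ge C_2\gamma$, the error is $o(\gamma^2|x|^{2s-2})$ and (2) applies. Otherwise the error, the trace term and $\gamma^2|x|^{2s-2}$ are all $O(\gamma^{2+(s-1)/(k+1)})$, while $-\nabla u\cdot\nabla V_0\le0$. **QED**

Set $Y_n=u(x_n)/R_n^{2s}$. For $|x|\le R_n$ we have $|x|^{2s-2}\gtrsim u(x)/R_n^2$. Since $\alpha\le1/2$, we also have $n\gamma_n^2/R_n^2\to\infty$. The negative term in Lemma 2.1 therefore absorbs the factor $(R_n/R_{n+1})^{2s}=1+O(1/n)$, and
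$$E(Y_{n+1}|\mathcal F_n)\le Y_n+C\gamma_n^{e}\quad\text{on }\{|x_n|\le R_n\}.$$
When $|x_n|>R_n$, $Y_n$ is bounded below by a positive constant. Take $O_N=B(0,R_N^2)$. By optional stopping,
$$P(\exists n\ge N:|x_n|>R_n)\lesssim R_N^{2s}+\sum_{n\ge N}\gamma_n^e\longrightarrow0.$$
This proves Theorem 1.2 for $\alpha\le1/2$.

### 2.2 Square Summable Steps

For $\alpha>1/2$ the known one-dimensional mechanism suffices. We include the argument for completeness. Let $\eta=(\alpha-1/2)/2$ and $V=|x'|^2+y^k$, with $k$ odd and $\eta(k-2)\ge1$. Take $O_N=\{1/4<y<3/4\}$.

The component $x_n'$ follows a stable linear Robbins-Monro recursion and tends to zero almost surely. Let $r_n$ be the $y$-component of $\sum_{i>n}\gamma_iU_i$. By Burkholder's inequality, the probability that $|r_n|\le n^{-\eta}$ for all $n\ge N$ tends to one.

On that event put $w_n=y_n+r_n$, so that $w_{n+1}=w_n-k\gamma_{n+1}y_n^{k-1}$. If $n$ is large and $n^{-\eta}\le w_n\le1$, then
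$$w_n\ge w_{n+1}\ge w_n-k\gamma_{n+1}(2w_n)^{k-1}\ge n^{-\eta}-k\gamma_{n+1}(2n^{-\eta})^{k-1}\ge(n+1)^{-\eta}.$$
Thus $w_n$ and $y_n$ converge and $\sum\gamma_{n+1}y_n^{k-1}<\infty$. The limit must be zero. This completes the proof of Theorem 1.2. **QED**

## 3 Gibbs Weights near a Critical Set

### 3.1 Notation and Preliminary Results

From now on $V$ is analytic and nonconstant, and $m\ge2$. Fix $R>0$. The critical points in the closed ball $\overline B(0,R+1)$ form a compact semianalytic set. We use the following classical facts (Łojasiewicz, 1965; Bierstone and Milman, 1988).

This set has finitely many connected components. Let $K$ be one of them. Any two points of $K$ are joined in $K$ by a path of uniformly bounded length. In particular $V$ is constant on $K$, and we take this constant to be $0$. There are $\theta\in(1/2,1)$ and a neighborhood $\mathcal N\subset B(0,R+2)$ of $K$ such that
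$$|\nabla V|\ge|V|^\theta\quad\text{on }\mathcal N.\tag{3}$$

We distinguish two cases.

**Case I** Some point of $K$ is not a local minimizer.

**Case II** All points of $K$ are local minimizers. We then shrink $\mathcal N$ so that $V\ge0$ on it, and fix a point $x_*\in K$.

We modify $V$ outside $B(0,R+3)$ so that it becomes a smooth function on a large flat torus $\mathbb T$. Integrals without a specified domain are over $\mathbb T$. Let $H>0$ be a bound for $\|D^2V\|$.

We also use Hironaka's theorem in the following form (Atiyah, 1970; Watanabe, 2009, Theorem 2.3). Each zero of the analytic function $V$ has a neighborhood $O$ with a proper analytic map $\pi$ from a manifold to $O$ which is an isomorphism over $\{V\ne0\}$. Near each zero of $V\circ\pi$ there are coordinates in which $V\circ\pi=\pm u^a$ and $\det D\pi$ is $u^b$ times a nonvanishing function. Here $a\neq0$ and $b$ are multi-indices.

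Using compactness, splitting into orthants and rescaling, we obtain finitely many smooth maps $\pi:[0,1]^m\to B(0,R+2)$, which we call *charts*. Each chart is injective on $(0,1)^m$ and satisfies
$$V\circ\pi=\pm c_\pi u^a,\qquad|\det D\pi|\asymp u^b,\qquad c_\pi>0.\tag{4}$$
The sets $\pi([0,1/2]^m)$ cover a neighborhood of $K$, up to a null set. A chart is *positive* or *negative* according to the sign in (4).

For $r_0>0$ put
$$\Omega=\{x:|x|<R+1/2,\ \operatorname{dist}(x,K)<r_0\}.$$

**Lemma 3.1** *If $\delta>0$ and then $r_0$ are small enough, every $x\in\Omega$ is the origin of a path of uniformly bounded length along which $V\le V(x)$. The path ends in $\{V\le-2\delta\}$ in Case I, and at $x_*$ in Case II.*

**Proof** By (3), an arc of gradient trajectory in $\mathcal N$ on which $|V|\le v$ has length at most $2v^{1-\theta}/(1-\theta)$. Hence a trajectory starting close to $K$ has one of two behaviors. Either it reaches the level $-2\delta$ within $\mathcal N$, or it converges to a critical point at level $0$.

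Consider the second alternative for a starting point in $\Omega$. The length of the trajectory tends to zero with $r_0$, so its limit belongs to $K$. In Case II only this alternative occurs, and we continue in $K$ to $x_*$. In Case I we continue in $K$ to a point which is not a local minimizer. The curve selection lemma gives a short analytic arc from that point into $\{V<0\}$. From there the gradient trajectory reaches $-2\delta$. **QED**

We fix such $\delta$ and $r_0$, small enough that $\delta\le c_\pi2^{-|a|}$ for every chart and that the sets $\pi([0,1/2]^m)$ cover almost all of $\Omega$. For small $h>0$ write
$$\rho=e^{-V/h},\qquad\Lambda=\log(1/h).$$

### 3.2 Equilibration within a Chart

For a positive chart $\pi$, let $\nu_\pi$ be the probability measure on $[0,1]^m$ proportional to $(\rho\circ\pi)u^b\,du$.

**Lemma 3.2** *Let $\varphi$ be a Lipschitz function vanishing on $\{V\le-\delta\}$. Suppose that $\nu_\pi(\varphi\circ\pi=0)\ge1/2$ for every positive chart. Then*
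$$\int_\Omega\varphi^2\rho\lesssim\Lambda^2\int|\nabla\varphi|^2\rho.$$

**Proof** The charts are Lipschitz. By (4) it suffices to prove the inequality for $g=\varphi\circ\pi$ on $[0,1]^m$, with the weight $(\rho\circ\pi)u^b$.

Let $\pi$ be positive. In the coordinates $s_i=\log u_i\le0$, the density of $\nu_\pi$ is proportional to
$$\exp\Big(-\frac{c_\pi}h e^{a\cdot s}+\sum_i(b_i+1)s_i\Big).$$
This function is log-concave and at most $e^{-\sum|s_i|}$. Its integral is $\gtrsim h^{|b|+m}$, as one sees by restricting to $u\in[0,h]^m$. Therefore $\int|s|^2d\nu_\pi\lesssim\Lambda^2$.

The Poincaré constant of a log-concave probability measure is at most a universal constant times its second moment (Kannan, Lovász and Simonovits, 1995; Bobkov, 1999). Since $g$ vanishes on half of the mass and $|\nabla_sg|\le|\nabla_ug|$,
$$\int g^2d\nu_\pi\le2\operatorname{Var}_{\nu_\pi}(g)\lesssim\Lambda^2\int|\nabla_ug|^2d\nu_\pi.$$

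Let $\pi$ be negative. Move each coordinate by $u_i(t)=u_i+t(1-u_i)$, $0\le t\le1/2$. The weight is nondecreasing along this motion, the Jacobian of $u\mapsto u(t)$ is at least $2^{-m}$, and $g(u(1/2))=0$. Integrating $g(u)^2\lesssim\int_0^{1/2}|\nabla g(u(t))|^2dt$ against the weight gives the result. **QED**

### 3.3 The Width of the Exit

The next lemma is the source of the critical exponent.

**Lemma 3.3** *There is $\kappa\in(0,1/6]$ with the following property. Let $\varphi$ be a Lipschitz function which vanishes on $\{V\le-\delta\}$ in Case I, and on $B(x_*,\sqrt h)$ in Case II. Then*
$$\int_{\Omega\cap\{|V|\le\sqrt h\}}\varphi^2\rho\lesssim h^{3\kappa-(m-1)/2}\int|\nabla\varphi|^2\rho.$$

**Proof** In a chart, $|V|\le\sqrt h$ forces $u_i\lesssim h^{1/(2|a|)}$ for some $i$. So the domain of integration on the left has volume $\lesssim h^{3\kappa}$ for some $\kappa\in(0,1/6]$.

Let $S_t(x)=x-t\nabla V(x)/(2H)$ for $0\le t\le1$, and $S=S_1$. Each $S_t$ is a diffeomorphism with Jacobian at least $2^{-m}$. Taylor's formula gives
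$$V(S_tx)\le V(x),\qquad V(Sx+w)\le V(x)+H|w|^2.\tag{5}$$
Let $\bar\varphi(y)$ be the mean of $\varphi$ on $B(y,\sqrt h)$. Integrate $\nabla\varphi$ along the segments from $x$ to $Sx$ and from $Sx$ to $Sx+w$, where $|w|\le\sqrt h$. By (5) and a change of variables,
$$\int|\varphi(x)-\bar\varphi(Sx)|^2\rho(x)\,dx\lesssim\int|\nabla\varphi|^2\rho.\tag{6}$$

Fix $x\in\Omega$, and let $\Gamma$ be the image under $S$ of the path of Lemma 3.1. Choose points $y_0=Sx,y_1,\dots,y_n$ on $\Gamma$, with $y_n$ its endpoint, $|y_{i+1}-y_i|\le\sqrt h$, and $n$ minimal. Then $n\lesssim h^{-1/2}$. Moreover $\bar\varphi(y_n)=0$, by (5) in Case I and because $Sx_*=x_*$ in Case II.

By minimality, nonconsecutive points are more than $\sqrt h$ apart. The balls $B_i=B(y_i,2\sqrt h)$ thus have bounded overlap. On each of them $\rho\gtrsim\rho(x)$, by (5). Finally,
$$|\bar\varphi(y_{i+1})-\bar\varphi(y_i)|^2\lesssim h^{1-m/2}\int_{B_i}|\nabla\varphi|^2.$$
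The Cauchy-Schwarz inequality now gives
$$\bar\varphi(Sx)^2\rho(x)\lesssim h^{-(m-1)/2}\int|\nabla\varphi|^2\rho.$$
Integrate over $\Omega\cap\{|V|\le\sqrt h\}$ and add (6), noting that $3\kappa\le(m-1)/2$. **QED**

### 3.4 Concentration near the Critical Level

**Lemma 3.4** *Let $p>0$ be a smooth function with $\int p\le2$ and $|\log p|\le B$, where $B\ge1$. Set $W=V/h$ and $\ell=\log p+W$. Then, with a constant independent of $B$ and $h$,*
$$\int_{\Omega\cap\{|W|\ge2B\}}p\lesssim\frac1B+\Big(\int\frac{|\nabla\ell|^2}{1+\ell^2}\,p\Big)^{1/2}.$$

**Proof** We work in one chart and omit composition with $\pi$. Choose $i$ with $a_i\ge1$, and let $\xi=a_i^{-1}u_i\partial_{u_i}$. Then $\xi W=W$.

Let $0\le\chi\le1$ be smooth, equal to $0$ on $[-B,B]$ and to $1$ outside $(-2B,2B)$, with $|\chi'|\lesssim1/B$. Put $G=\chi(W)/W$. Both $G$ and $\xi G=\chi'(W)-G$ are $O(1/B)$. Since $\xi\ell=\xi p/p+W$,
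$$\chi(W)p=G\,p\,\xi\ell-G\,\xi p.$$
Multiply by $u^b$ and by a fixed cutoff equal to $1$ for $u_i\le1/2$ and to $0$ near $u_i=1$. Then integrate over the cube.

An integration by parts in $u_i$ shows that the last term contributes $O(1/B)$. There is no boundary term at $u_i=0$, because of the factor $u_i$ in $\xi$. Where $G\neq0$ we have $|\ell|\le2|W|$, so $|G|\lesssim(1+\ell^2)^{-1/2}$. The Cauchy-Schwarz inequality bounds the remaining term. Summing over the charts completes the proof. **QED**

## 4 Comparison with a Diffusion

We now assume the hypotheses of Theorem 1.1. After rescaling $x$ and $V$ we may take $Q=I$.

Let $\tau_n=\sum_{i\le n}\gamma_i$. Let $X$ be the affine interpolation defined by $X(\tau_n)=x_n$, and let $\Phi$ be the flow of $-\nabla V$. Let $t\mapsto h_t$ be the affine interpolation of $h_{\tau_n}=\gamma_{n+1}/2$. It is decreasing, and
$$h_t\asymp t^{-\beta},\qquad\frac{|\dot h_t|}{h_t}\lesssim\frac1t,\qquad\beta=\frac\alpha{1-\alpha}\le\frac2{m+1}<1.\tag{7}$$

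### 4.1 Size of the Gradient

**Lemma 4.1** *Almost surely on the event that $\{x_n\}$ is bounded and $L\subset K$, we have $|\nabla V(x_n)|\le\gamma_n^{1/4}$ for all large $n$.*

**Proof** Fix $\beta'\in(\theta\beta,\beta)$ and put $\omega=\beta'/(2\theta)$, so that $\beta/2<\omega<\beta'$. Use inequalities (11) and (16) of Benaïm (1999) with a large moment, and the Borel-Cantelli lemma. They give, almost surely on the event considered,
$$\sup_{0\le s\le1}|X(k+s)-\Phi_s(X(k))|^2\le k^{-\beta'}\quad\text{for large integers }k.\tag{8}$$
Let $v_k=V(X(k))$ and $g_k=|\nabla V(X(k))|$. Along $\Phi$, the norm of $\nabla V$ changes by a bounded factor in unit time. Hence, for large $k$ and some $c_1>0$,
$$v_{k+1}\le v_k-c_1g_k^2+Ck^{-\beta'}\le v_k-c_1|v_k|^{2\theta}+Ck^{-\beta'}.\tag{9}$$

We claim that $|v_k|=O(k^{-\omega})$. Let $B$ be large. If $v_k<-Bk^{-\omega}$ for a large $k$, then (9) makes the sequence decrease from then on. This contradicts $v_k\to0$.

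For the upper bound, note that $v\mapsto v-c_1|v|^{2\theta}$ is increasing on some interval $[-v_*,v_*]$. Choose $k_0$ large, with $|v_k|\le v_*$ for $k\ge k_0$, and take $B=v_*k_0^\omega$. Since $2\theta>1$ and $\beta'<1$,
$$Bk^{-\omega}-(c_1B^{2\theta}-C)k^{-\beta'}\le B(k+1)^{-\omega}.$$
By induction $v_k\le Bk^{-\omega}$ for $k\ge k_0$. This proves the claim.

Now (9) gives $g_k^2=O(k^{-\omega})$. By (8) the same bound holds for $|\nabla V(X(t))|^2$ on $[k,k+1]$. Since $\omega>\beta/2$, the lemma follows. **QED**

### 4.2 The Smoothed Law of the Stopped Process

Let
$$G_n=\{x:|x|<R,\ \operatorname{dist}(x,K)<r_0/2,\ |\nabla V(x)|\le\gamma_n^{1/4}\}.$$
In Case II we fix $r>0$ and also remove $B(x_*,r)$ from $G_n$. Fix $N$ and define
$$\zeta=\inf\{n\ge N:x_n\notin G_n\},\qquad\mu_n=P(x_n\in\cdot\,,\ \zeta\ge n).$$
We regard $\mu_n$ as a measure on $\mathbb T$. Our goal is to prove that $\zeta<\infty$ almost surely.

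We work on a window $I=[t_0,t_0+T]$, where $t_0\to\infty$ and
$$h=h_{t_0},\qquad T=h^{2\kappa-(m+1)/2}.$$
By (7), $t_0\gtrsim h^{-(m+1)/2}$. Consequently
$$h_t=h\big(1+O(h^{2\kappa})\big)\quad\text{on }I.\tag{10}$$

Let $P_{s,t}$ be the transition operators of
$$dY_t=-\nabla V(Y_t)\,dt+\sqrt{2h_t}\,dB_t,$$
and let $\mathcal L_t=h_t\Delta-\nabla V\cdot\nabla$. For $t=1+\tau_n+v\gamma_{n+1}$ with $0\le v\le1$, let $q_t$ be the density of
$$(1-v)\mu_nP_{\tau_n,t}+v\mu_{n+1}P_{\tau_{n+1},t}.$$
It is smooth in $x$, and continuous and piecewise $C^1$ in $t$. For $t\in I$,
$$P(\zeta=\infty)\le\int q_t\le1,\qquad q_t\lesssim h^{-m},\qquad|\nabla q_t|\lesssim h^{-m-1}.\tag{11}$$
The last two bounds are the usual parabolic estimates. Indeed, rescaling both space and time by $h$ makes the equation uniformly parabolic, with a drift whose spatial derivatives of all orders are bounded.

Up to a mass $O(h^\infty)$, $\mu_n$ is carried by the $\sqrt h$-neighborhood of $G_{n-1}$. In time $2$ the flow moves such points by $O(h^{1/4})$. The diffusion stays within $h^{1/4}$ of the flow, except with probability $O(h^\infty)$. Therefore
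$$\int_{\mathbb T\setminus\Omega}q_t=O(h^\infty),\qquad\text{and in Case II}\quad\sup_{B(x_*,r/4)}q_t=O(h^\infty).\tag{12}$$
For the second assertion we combine the corresponding mass bound on $B(x_*,r/2)$ with the gradient bound in (11).

The next lemma uses coupling by change of measure, as in Arnaudon, Thalmaier and Wang (2006).

**Lemma 4.2** *Let $t\in I$, $1/2\le t-s\le2$ and $\eta>0$. For smooth $\psi$, $|y-x|\le\sqrt h$ and $1\le j\le4$,*
$$|D^jP_{s,t}\psi(y)|\le h^{-(j-1)/2-\eta}P_{s,t}|\nabla\psi|(x)+O(h^\infty)\|\nabla\psi\|_\infty.$$

**Proof** Start $Y$ from $x$ at time $s$. For $|e|\le2$ and $s\le v\le t$ set
$$Y^e_v=Y_v+\sqrt h\,e\,\frac{t-v}{t-s},\qquad w_v(e)=\frac{\nabla V(Y^e_v)-\nabla V(Y_v)-\sqrt h\,e/(t-s)}{\sqrt{2h_v}}.$$
The process $w$ and its derivatives in $e$ are bounded uniformly in $h$. Let $Z(e)=\exp(-\int w\cdot dB-\frac12\int|w|^2dv)$. By Girsanov's theorem, under the density $Z(e)$ the process $Y^e$ is the diffusion started from $x+\sqrt h\,e$. Note that $Y^e_t=Y_t$.

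Let $\mathcal J_v(e)$ solve $\dot{\mathcal J}_v=-D^2V(Y_v^e)\mathcal J_v$ with $\mathcal J_s$ the identity. Then
$$\nabla P_{s,t}\psi(x+\sqrt h\,e)=E\big(Z(e)\mathcal J_t(e)^T\nabla\psi(Y_t)\big).$$
Differentiating $j-1$ times in $e$ gives
$$h^{(j-1)/2}|D^jP_{s,t}\psi(y)|\le E\big(Z_j|\nabla\psi(Y_t)|\big),$$
where every moment of $Z_j$ is bounded uniformly in $h$, $x$ and $y$. Split the expectation according to whether $Z_j\le h^{-\eta}$. **QED**

**Proposition 4.3** *There is a function $k\ge0$ with $\int_Ik\le1$ such that, for all but finitely many $t\in I$ and all smooth $\psi$,*
$$\Big|\int\psi\,\partial_tq_t-\int(\mathcal L_t\psi)q_t\Big|\le h^{6/5}\int|\nabla\psi|q_t+O(h^\infty)\|\nabla\psi\|_\infty+k(t)\|\psi\|_\infty.$$

**Proof** Let $\tau_n<t-1<\tau_{n+1}$, $\gamma=\gamma_{n+1}$ and $f=P_{\tau_{n+1},t}\psi$. The expression to be estimated equals
$$\gamma^{-1}\big(\mu_{n+1}-\mu_nP_{\tau_n,\tau_{n+1}}\big)(f).$$
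The event $\{\zeta=n\}$ contributes at most $k(t)\|\psi\|_\infty$, where $k(t)=P(\zeta=n)/\gamma$.

On $\{\zeta>n\}$ we condition on $\mathcal F_n$ and put $x=x_n\in G_n$. The increments over one step of the algorithm and of the diffusion started from $x$ are
$$\Delta=-\gamma\nabla V(x)+\gamma U_{n+1},\qquad\Delta'=-\gamma\nabla V(x)+\gamma\,\mathcal G+\mathcal R,$$
where $\mathcal G$ is standard Gaussian and
$$\mathcal R=-\int_{\tau_n}^{\tau_{n+1}}\big(\nabla V(Y_v)-\nabla V(x)\big)dv+\int_{\tau_n}^{\tau_{n+1}}\big(\sqrt{2h_v}-\sqrt\gamma\big)dB_v.$$
During the step, $Y_v-x$ is $O(\gamma)$ in every $L^j$, and its mean is $O(\gamma|\nabla V(x)|+\gamma^2)$. Hence $\mathcal R$ is $O(\gamma^2)$ in every $L^j$, and $|E\mathcal R|\lesssim\gamma^{9/4}$.

By **H2**, $\Delta$ and $\Delta'-\mathcal R$ have the same moments up to order three. Thus the moments of $\Delta$ and $\Delta'$ of orders $1$, $2$, $3$ differ by $O(\gamma^{9/4})$, $O(\gamma^3)$, $O(\gamma^4)$ respectively. Their fourth moments are $O(\gamma^4)$. Both increments are smaller than $\sqrt h/2$, except with probability $O(h^\infty)$.

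Let $\iota(x)$ be the infimum of $P_{\tau_{n+1},t}|\nabla\psi|$ on $B(x,\sqrt h/2)$. Taylor's formula and Lemma 4.2 give
$$|Ef(x+\Delta)-Ef(x+\Delta')|\lesssim h^{-\eta}\big(\gamma^{9/4}+\gamma^3h^{-1/2}+\gamma^4h^{-3/2}\big)\iota(x)+O(h^\infty)\|\nabla\psi\|_\infty.$$
The coefficient of $\iota(x)$ is $O(\gamma h^{5/4-\eta})$.

Now $\iota(x)$ is at most twice the expectation of $P_{\tau_{n+1},t}|\nabla\psi|$ at $x+\Delta$. The same holds at $x+\Delta'$. Taking the convex combination which defines $q_t$, we obtain
$$E\big(\iota(x_n)\mathbf 1_{\{\zeta>n\}}\big)\le2\int|\nabla\psi|q_t.$$
It remains to choose $\eta<1/20$. **QED**

### 4.3 An Energy Inequality

Let $A=m+3$, and set
$$p_t=q_t+h^A,\qquad W_t=V/h_t,\qquad\ell_t=\log p_t+W_t.$$
By (11), for small $h$,
$$\int p_t\le2,\qquad|\log p_t|\le A\Lambda,\qquad|\nabla\ell_t|\lesssim h^{-2m-4}.\tag{13}$$
Angle brackets denote the average over $t\in I$. Put
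$$\bar p=\langle p_t\rangle,\qquad\bar p(S)=\int_S\bar p,\qquad\varepsilon=\frac\Lambda{hT}=\Lambda h^{(m-1)/2-2\kappa}.$$
Note that $\varepsilon\to0$.

**Corollary 4.4** *Let $F(x,\ell)$ be Lipschitz in $x$ and smooth in $\ell$, and set $\psi_t=(F+\partial_\ell F)(\cdot,\ell_t)$. Suppose that*

**(a)** *$F(\cdot,\ell_t)$, $\psi_t$ and $W_t\,\partial_\ell F(\cdot,\ell_t)$ are $O(\Lambda)$;*

**(b)** *$\psi_t$ has Lipschitz constant at most a fixed power of $1/h$, and $\nabla\psi_t=0$ almost everywhere outside a set $S$.*

*Then*
$$\Big|\Big\langle\frac{h_t}h\int\nabla\psi_t\cdot\nabla\ell_t\,p_t\Big\rangle\Big|\lesssim\varepsilon+\Big\langle\int|\nabla\psi_t|^2p_t\Big\rangle^{1/2}\big(h^{2/5}\bar p(S)+\varepsilon\big)^{1/2}.\tag{14}$$

**Proof** For smooth $\psi$,
$$\int(\mathcal L_t\psi)p_t=-h_t\int\nabla\psi\cdot\nabla\ell_t\,p_t.$$
Replacing $q_t$ by $p_t$ in Proposition 4.3 adds an error $O(h^A\int|\nabla\psi|)$. Written with the right side of the identity above, the proposition extends to Lipschitz $\psi$ by mollification. We apply it at time $t$ to $\psi_t$.

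We have
$$\frac d{dt}\int F(\cdot,\ell_t)p_t=\int\psi_t\,\partial_tp_t-\frac{\dot h_t}{h_t}\int W_t\,\partial_\ell F(\cdot,\ell_t)\,p_t.$$
By (a) and (10), this gives $|\langle\int\psi_t\partial_tp_t\rangle|\lesssim\Lambda/T$. The terms involving $k(t)$ and $O(h^\infty)$ also have averages $O(\Lambda/T)$. Hence the left side of (14) is
$$\lesssim\varepsilon+\Big\langle\int|\nabla\psi_t|\big(h^{1/5}p_t+h^{A-1}\big)\Big\rangle.$$
Finally $h^{A-1}\le(h^{A-2}p_t)^{1/2}\le(\varepsilon p_t)^{1/2}$, and the Cauchy-Schwarz inequality gives (14). **QED**

## 5 The Limit Set Theorem

### 5.1 The Escape Estimate

**Proposition 5.1** *In both cases, $\zeta<\infty$ almost surely.*

**Proof** By (11) and (12), it suffices to show that $\bar p(\Omega)\to0$ as $t_0\to\infty$. We record that
$$\bar p(\mathbb T\setminus\Omega)\lesssim h^A\le\varepsilon.\tag{15}$$

**Step 1: reduction to a thin slab.** Apply Corollary 4.4 to $F=\arctan(\ell/2)$. Since $|F''|\le F'/2$, we have $(F+F')'\asymp(1+\ell^2)^{-1}$. Conditions (a) and (b) follow from (13), with $S=\mathbb T$. Therefore
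$$\Big\langle\int\frac{|\nabla\ell_t|^2}{1+\ell_t^2}\,p_t\Big\rangle\lesssim\varepsilon+h^{2/5}\longrightarrow0.$$
Let $\Sigma=\Omega\cap\{|V|\le2Ah\Lambda\}$. Lemma 3.4, applied with $B=A\Lambda$ and with $h_t\le h$ in place of $h$, gives $\bar p(\Omega\setminus\Sigma)\to0$. It remains to estimate $\bar p(\Sigma)$.

**Step 2: three inequalities.** Define
$$\bar\ell=\log\langle e^{\ell_t}\rangle.$$
By (13), $|\bar\ell|\le4A\Lambda$ on $\Sigma$.

Consider a point where $|\bar\ell|\le6A\Lambda$. There $\bar\ell=\ell_t$ for some $t\in I$, so $|V|\lesssim h\Lambda$. By (10), at such a point and for all $t\in I$,
$$|W_t|+|\ell_t|\lesssim\Lambda,\qquad e^{-W_t}=\rho\,\big(1+O(h^{2\kappa}\Lambda)\big),\qquad\bar p\asymp e^{\bar\ell}\rho.\tag{16}$$

Fix an odd integer $J$ with $\kappa(J-1)/2\ge5m+8$. For each positive chart choose a median of $\bar\ell\circ\pi$ under $\nu_\pi$. Call a number $z$ *free* if $|z|\le5A\Lambda$ and $z$ is at distance at least $J$ from all these medians. The number of charts does not depend on $h$. Hence there is a constant $J'$ such that every subinterval of $[-5A\Lambda,5A\Lambda]$ of length $J'$ contains a free number.

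Let $z$ be free. For $1\le j\le J$ put $S_j=\{|\bar\ell-z|<j\}$, and
$$M_j=\bar p(S_j),\qquad E_j=\int_{S_j}|\nabla\bar\ell|^2\bar p,\qquad D_j=\Big\langle\int_{S_j}|\nabla\ell_t|^2p_t\Big\rangle.$$
The estimates (16) hold on $S_J$. We claim that for $j<J$, uniformly in $z$,
$$E_j\lesssim\varepsilon+h^{4\kappa}\Lambda^2D_j+h^{2/5}M_j,\tag{17}$$
$$D_j\lesssim\varepsilon+\Lambda^2E_{j+1}+h^{2/5}M_{j+1},\tag{18}$$
$$M_j\lesssim\varepsilon+\Lambda^2E_{j+1}.\tag{19}$$

*Proof of (17).* Let $F=\psi$ be the truncation of $\bar\ell-z$ at $\pm j$. It depends only on $x$, and $\nabla\psi=\mathbf 1_{S_j}\nabla\bar\ell$. Since $p_t\nabla\ell_t=e^{-W_t}\nabla e^{\ell_t}$, (10) and (16) give on $S_j$
$$\Big\langle\frac{h_t}h\,p_t\nabla\ell_t\Big\rangle=\rho\,e^{\bar\ell}\,\nabla\bar\ell+O(h^{2\kappa}\Lambda)\big\langle p_t|\nabla\ell_t|\big\rangle.$$
Thus (14) yields
$$E_j\lesssim\varepsilon+h^{2\kappa}\Lambda(E_jD_j)^{1/2}+E_j^{1/2}\big(h^{2/5}M_j+\varepsilon\big)^{1/2},$$
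which implies (17).

*Proof of (18).* Let $\chi=\min\{1,(j+1-|\bar\ell-z|)_+\}$ and $F=\chi^2(\ell-1)$. Then $\psi_t=\chi^2\ell_t$ and
$$\nabla\psi_t=\chi^2\nabla\ell_t+2\chi\ell_t\nabla\chi.$$
Conditions (a) and (b) follow from (13) and (16), with $S=S_{j+1}$. Put $D=\langle\int\chi^2|\nabla\ell_t|^2p_t\rangle$, so that $D\ge D_j$. By (14),
$$D\lesssim\varepsilon+\Lambda(DE_{j+1})^{1/2}+\big(D+\Lambda^2E_{j+1}\big)^{1/2}\big(h^{2/5}M_{j+1}+\varepsilon\big)^{1/2}.$$
This implies (18).

*Proof of (19).* The function $\chi$ vanishes on $\{V\le-\delta\}$, because $|V|\lesssim h\Lambda$ on $S_J$. Since $z$ is free, $\chi\circ\pi$ vanishes on a set of $\nu_\pi$-measure at least $1/2$ in each positive chart. Apply Lemma 3.2 to $\chi$ and multiply by $e^z$. Since $\bar p\asymp e^z\rho$ on $S_J$, we obtain $\bar p(S_j\cap\Omega)\lesssim\Lambda^2E_{j+1}$. Together with (15), this is (19).

**Step 3: iteration.** Substituting (18) and (19) into (17) gives
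$$E_j\lesssim\varepsilon+h^\kappa E_{j+2},\qquad1\le j\le J-2.$$
The gradient of $\bar\ell$ is a weighted average of the gradients of the $\ell_t$. So $E_J\lesssim h^{-4m-8}$, by (13). After $(J-1)/2$ iterations we get
$$E_1\lesssim\varepsilon+h^m\lesssim\varepsilon.\tag{20}$$
The discretization error of Proposition 4.3 no longer appears in this bound.

**Step 4: conclusion.** Let $\varphi=\min\{1,(\bar\ell-z)_+\}$. By (16) and (20),
$$\int|\nabla\varphi|^2\rho\lesssim e^{-z}\varepsilon.$$

In Case I, $\varphi$ vanishes on $\{V\le-\delta\}$, since there $\bar\ell\le A\Lambda-\delta/h<z$. Lemma 3.3 gives
$$e^z\int_{\Sigma\cap\{\bar\ell\ge z+1\}}\rho\lesssim h^{3\kappa-(m-1)/2}\varepsilon=\Lambda h^\kappa.\tag{21}$$
For each integer $i$ with $|i|\le4A\Lambda+1$, choose a free $z\in[i-1-J',i-1]$. Then (16) and (21) give
$$\bar p\big(\Sigma\cap\{i\le\bar\ell<i+1\}\big)\lesssim\Lambda h^\kappa.$$
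Summing over $i$, we find $\bar p(\Sigma)\lesssim\Lambda^2h^\kappa\to0$.

In Case II, we have $W_t=O(1)$ on $B(x_*,\sqrt h)$, and $p_t\le2h^A$ there by (12). Hence $\varphi$ vanishes on this ball whenever $z\ge-2\Lambda$. So (21) holds for these free $z$, and the same summation gives $\bar p(\Sigma\cap\{\bar\ell\ge-\Lambda\})\to0$. On the rest of $\Sigma$ we have $\bar p\asymp e^{\bar\ell}\rho\le h$, because $V\ge0$ on $\Omega$. Again $\bar p(\Sigma)\to0$. **QED**

### 5.2 Proof of Theorem 1.1

By Propositions 4.1 and 4.2, Theorem 5.7 and Corollary 6.7 of Benaïm (1999), the limit set of almost every bounded path is a compact connected set of critical points. It therefore lies in $K\cap B(0,R)$ for one of countably many pairs $(R,K)$, with $R$ an integer and $K$ as in Section 3.1. Fix such a pair, and let $\mathcal E$ be the event that the path is bounded and $L\subset K\cap B(0,R)$.

Suppose $K$ is in Case I. By Lemma 4.1, almost surely on $\mathcal E$ there is an $N$ such that $x_n\in G_n$ for all $n\ge N$. Proposition 5.1 shows that $P(\mathcal E)=0$. This proves (i).

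Suppose $K$ is in Case II. The same argument shows that
$$P\big(\mathcal E\cap\{L\cap\overline B(x_*,r)=\emptyset\}\big)=0$$
for every $x_*\in K$ and $r>0$. Let $x_*$ range over a countable dense subset of $K$, and $r$ over the positive rationals. Since $L$ is closed, $L=K$ almost surely on $\mathcal E$.

On that event $K\subset B(0,R)$. Thus $K$ is open and closed in the full critical set, and is one of its components. This proves (ii). **QED**

**Remark 5.2** Hypothesis **H2** is used only in Proposition 4.3. Nonzero third moments would replace $h^{6/5}$ there by $h^{1-\eta}$, which is too large for Step 3. We have not shown that their vanishing is necessary. For a fixed nonscalar $Q$, Theorem 1.2 bounds the admissible exponents by $2/(d+3)$. We leave open whether any positive exponent then works for all analytic $V$.
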